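# A SHORT PROOF OF THE ADAPTIVE RATE FOR CONVOLUTION POWER KERNEL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Genon-Catalot (2012) showed that a convolution power kernel estimator with locally selected exponent has pointwise quadratic risk of order at most $(n/\log n)^{-2\beta/(2\beta+1)}$ for $\beta$-Hölder densities on $(0,+\infty)$. We give a short, self-contained proof for the same estimator. One second-order Taylor expansion replaces both the Rosenthal and the Bernstein inequalities. No local limit asymptotics or integration of tail probabilities is needed, and the iterated estimators are not studied separately. The argument also gives an oracle inequality for every $n\ge3$ and removes two assumptions on the kernel.

**Keywords.** Adaptive estimation. Convolution powers. Goldenshluger–Lepski method. Nonnegative data. Oracle inequality.

## 1. Introduction

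Consider an i.i.d. sample $X_1,\dots,X_n$ from an unknown density $f$ on $(0,+\infty)$. To estimate $f(x)$ without smoothing across the origin, Comte and Genon-Catalot (2012), hereafter CG, apply a kernel to the ratios $X_i/x$. Their kernels are built from densities of averages of $m$ positive variables with mean one. Their main result, Theorem 3.1, states that a data-driven choice of $m$ attains the pointwise minimax rate up to a logarithmic factor.

The choice of $m$ follows the method of Goldenshluger and Lepski (2008, 2011). Bertin *et al.* (2016) describe this method for general commuting smoothing operators, Lacour and Massart (2016) study its calibration, and Bertin and Klutchnikoff (2026) use it on irregular domains. For convolution powers, the estimates it requires do not follow from a change of scale, because the shape of the kernel varies with $m$. The only proof of the theorem known to us is the original one. It derives local limit asymptotics for the kernels, transfers them to iterated kernels by a second Fourier computation, and bounds moments by the Rosenthal inequality. It then applies the Bernstein inequality to two families of estimators and integrates the tails in two regimes.

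Our proof rests on two observations. First, the selection rule uses the iterated estimators only through certain differences. Each difference is a single empirical mean, whose kernel inherits its $\mathbb L^1$ and $\mathbb L^\infty$ bounds directly from the original kernel. Second, two sums of independent variables must be controlled, one defining the kernel and one defining the estimator, and the same elementary inequality handles both. With the test function $1+|s|^p$ it bounds the bias. With $\cosh s$ it bounds the expected excess of the squared noise over the penalty.

Section 2 describes the procedure and Section 3 states the results. Section 4 compares the two proofs and credits the ingredients. All proofs are in Section 5.

## 2. Definition of the kernels and of the selection rule

### 2.1. Assumptions and notation.

Let $K=\sum_{j=1}^L\alpha_jK^{(j)}$, where the real numbers $\alpha_j$ sum to $1$. We assume throughout:

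- (H1) Each $K^{(j)}$ is a square integrable probability density on $(0,+\infty)$, with mean $1$ and finite variance $v_j$.

For an integer $m\geq1$, let $K_m^{(j)}(u)=m(K^{(j)})^{\star m}(mu)$ be the density of the average of $m$ independent variables with density $K^{(j)}$. Set $K_m=\sum_j\alpha_jK_m^{(j)}$, so that $\int K_m=1$. A constant is said to depend on $K$ if it depends on the $\alpha_j$ and the $K^{(j)}$.

**Definition 2.1.** *The kernel $K$ has order $\ell$ if the $K^{(j)}$ have moments up to order $\ell$ and there is $m_0$ such that $\int(u-1)^iK_m(u)\,du=0$ for $1\le i\le\ell$ and $m\ge m_0$.*

For $\beta>0$ and $r=\lfloor\beta\rfloor$, the class $\Sigma(\beta,S)$ consists of the $r$ times differentiable densities on $(0,+\infty)$ such that $|f^{(r)}(y)-f^{(r)}(y')|\le S|y-y'|^{\beta-r}$ for all $y,y'>0$. For integer $\beta$, either convention $r=\beta$ or $r=\beta-1$ may be used.

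### 2.2. Estimators and local selection.

The following definitions are those of CG. Fix $x_0\ge x_{\min}>0$. With the commutative product $H_1\odot H_2(u)=\int_0^\infty H_1(u/w)H_2(w)\,dw/w$, put
$$
\hat f_m(x_0)=\frac1{nx_0}\sum_{i=1}^nK_m\Big(\frac{X_i}{x_0}\Big),\qquad
\hat f_{m,m'}(x_0)=\frac1{nx_0}\sum_{i=1}^nK_{m'}\odot K_m\Big(\frac{X_i}{x_0}\Big).
$$
The exponents range over $\mathcal M_n=\{k^2:\ k\in\mathbb N,\ \log n\le k\le n/\log n\}$. For $n\ge3$ this set is nonempty and its elements are at least $4$. The penalty is
$$
V(m)=\tau\,\frac{\sqrt m\,\log n}{nx_0},\qquad \tau=\kappa\,C(\alpha,v)\max(\|f\|_\infty,1),
$$
where $\kappa>0$ and $C(\alpha,v)=2(\sum_j|\alpha_j|)^3\sum_j|\alpha_j|/\sqrt{2\pi v_j}$. Finally, set
$$
\Delta_{m,m'}=\hat f_{m'}(x_0)-\hat f_{m,m'}(x_0),\qquad
A(m)=\max_{m'\in\mathcal M_n}\big(\Delta_{m,m'}^2-V(m')\big)_+ .
$$
The adaptive estimator is $\tilde f(x_0)=\hat f_{\hat m}(x_0)$, where $\hat m$ minimizes $A+V$ over $\mathcal M_n$.

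## 3. Pointwise risk

### 3.1. Oracle inequality and bias.

The bias of $\hat f_m$ at $y>0$ is $b_m(y)=\int K_m(u)f(yu)\,du-f(y)$. Define
$$
B(m)=\max\Big\{|b_m(x_0)|,\ \max_{m'\in\mathcal M_n}\Big|\int K_{m'}(w)\,b_m(x_0w)\,dw\Big|\Big\}.
$$

**Proposition 3.1.** *There is $\kappa_0$, depending only on $K$ and $x_{\min}$, such that for all $\kappa\ge\kappa_0$, $n\ge3$, $x_0\ge x_{\min}$ and all bounded densities $f$,*
$$
\mathbb E\big[(\tilde f(x_0)-f(x_0))^2\big]\le18\min_{m\in\mathcal M_n}\big(B(m)^2+V(m)\big).
$$

Smoothness enters only through the next statement.

**Proposition 3.2.** *Let $f\in\Sigma(\beta,S)$. Then $\|f\|_\infty\le C_\beta(1+S)$, with $C_\beta$ depending only on $\beta$. If $K$ has order $\ell\ge\lfloor\beta\rfloor$ and the $K^{(j)}$ have a moment of order $\beta$, then for $n\ge 3$ and $m\in\mathcal M_n$ with $m\ge m_0$,*
$$
B(m)\le DS\,(x_0/\sqrt m)^\beta,
$$
*where $D$ depends only on $K$ and $\beta$.*

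### 3.2. Adaptive rate.

**Theorem 3.1.** *Let $\beta>0$ and let $K$ be a kernel of order $\ell\ge\lfloor\beta\rfloor$ whose components have a moment of order $\beta$ (this is automatic if $\ell\ge\beta$). Let $\kappa\ge\kappa_0$ and $x_0\ge x_{\min}$. Then, for $n\ge n_0(K,\beta,x_0)$,*
$$
\sup_{f\in\Sigma(\beta,S)}\mathbb E\big[(\tilde f(x_0)-f(x_0))^2\big]\le C\Big(\frac n{\log n}\Big)^{-2\beta/(2\beta+1)},
$$
*where $C$ depends only on $K$, $\kappa$, $\beta$ and $S$.*

**Remark 3.1.** The moment of order $\beta$ belongs to the setting of CG. Their Section 3.3 opens by taking kernels of order at least $\beta$, which have this moment by definition. Their theorem then writes only $\ell\ge\lfloor\beta\rfloor$, but its proof uses their Proposition 3.2, where the moment is an explicit hypothesis. We keep the weaker condition on the order and display the moment, without which we make no claim. Their assumptions (H2), on $\int K_m^{(j)}(u)\,du/u$, and (H3), a fourth moment, are not needed.

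## 4. Discussion and concluding remarks

The table shows what happens to the technical steps of CG, numbered as in their version of January 3, 2012.

| Step in CG | In the present proof |
|---|---|
| Limits of Fourier integrals and of scalar products of kernels (Lemma 6.1, Proposition 3.1) | One upper bound on $\lVert K_m\rVert_\infty$ |
| Fourier analysis and variance of the iterated kernels (Lemmas 6.4, 6.5) | The definition of $\odot$, see (5) |
| Fourth moment computation and Rosenthal inequality (Lemma 6.2) | Lemma 5.1 with a power function |
| Bernstein inequality and tail integration for two families (Lemmas 6.6–6.8) | Lemma 5.1 with $\cosh$, for one family |

We do not recover the explicit asymptotic variance constant of CG, which the theorem does not require. Our threshold $\kappa_0$ is accordingly less explicit than the one at the end of their Section 6.6.3. Both depend on the kernel and on $x_{\min}$.

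The contribution is the shorter route, and the individual devices have precedents. The deterministic comparison (4) is the argument of Goldenshluger and Lepski, also used by CG. Identity (6) is Lemma 6.3 of CG, and the Taylor bound on the bias is the usual one (Tsybakov (2009)). Differences of estimators are treated as a single process by Goldenshluger and Lepski (2008) in Gaussian white noise, and by Lacour and Massart (2016) for the $\mathbb L^2$ loss.

Expanding one summand at a time, as in Lemma 5.1, goes back to Lindeberg (1922), and Pinelis (1994) uses such a step with $\cosh$. The bound on $\|K_m\|_\infty$ is the domination step in the classical local limit theorem (Feller (1971), Chapter XV), whose full proof CG follow. The boundedness of Hölder densities is well known; see Tsybakov (2009), or Lemma 2.2 of Bertin and Klutchnikoff (2026) for a local version. We prove below everything that we use from these sources.

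## 5. Proofs

### 5.1. A lemma on sums.

**Lemma 5.1.** *Let $\varphi:\mathbb R\to(0,\infty)$ be $C^2$ with $\varphi(0)=1$. Suppose that $\varphi''(s+y)\le\varphi(s)\,g(|y|)$ for all real $s,y$, where $g\ge0$ is nondecreasing. If $Y_1,\dots,Y_N$ are i.i.d. and centered, then*
$$
\mathbb E\,\varphi(Y_1+\dots+Y_N)\le\exp\Big(\frac N2\,\mathbb E\big[Y_1^2\,g(|Y_1|)\big]\Big).
$$

**Proof.** Taylor's formula gives $\varphi(s+y)\le\varphi(s)+\varphi'(s)y+\frac12\varphi(s)y^2g(|y|)$. Hence $\mathbb E\varphi(s+Y_1)\le(1+\theta)\varphi(s)$ for every $s$, where $\theta=\frac12\mathbb E[Y_1^2g(|Y_1|)]$. Integrating out the summands one by one gives the bound $(1+\theta)^N\le e^{N\theta}$. □

The lemma applies to two pairs:

- $\varphi(s)=\cosh s$ and $g(y)=e^y$;
- $\varphi(s)=1+|s|^p$ and $g(y)=p^2(1+y)^{p-2}$ for $p\ge2$, since $|s+y|\le\max(1,|s|)(1+|y|)$.

### 5.2. Bounds on the kernels.

**Lemma 5.2.** *There is $c_1\ge1$, depending only on $K$, such that for $m\ge4$,*
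$$
\|K_m\|_1\le c_1,\qquad\int|K_m(u)|\frac{du}u\le c_1,\qquad\|K_m\|_\infty\le c_1\sqrt m. \tag{1}
$$
*If the $K^{(j)}$ have a moment of order $\beta$, there is $d$, depending only on $K$ and $\beta$, such that for $m\ge1$,*
$$
\int|K_m(u)|\,|u-1|^\beta du\le d\,m^{-\beta/2}. \tag{2}
$$

**Proof.** By the triangle inequality we may assume that $K$ is a single density. Then $K_m$ is the density of the average $\bar U_m$ of independent variables $U_1,\dots,U_m$ with density $K$, and $\|K_m\|_1=1$. The arithmetic–geometric mean, Jensen and Cauchy–Schwarz inequalities give, in turn,
$$
\mathbb E(1/\bar U_m)\le\big(\mathbb EU_1^{-1/m}\big)^m\le\big(\mathbb EU_1^{-1/4}\big)^4\le\big(1+\sqrt2\,\|K\|_2\big)^4 .
$$

Next, let $q(t)=|\mathbb Ee^{itU_1}|^2$. Since $U_1$ has a density, the ratio $(1-q(t))/\min(t^2,1)$ is continuous and positive for $t\ne0$ and tends to $1$ at infinity. At $0$ it tends to $\operatorname{Var}U_1>0$. It is therefore bounded below by some $\delta>0$, and $q(t)\le e^{-\delta\min(t^2,1)}$. For $m\ge4$ this yields
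$$
q(t)^{m/2}\le q(t)^{1+m/4}\le e^{-\delta mt^2/4}+e^{-\delta m/4}q(t).
$$
By Fourier inversion and Plancherel's identity,
$$
\|K_m\|_\infty\le\frac m{2\pi}\int_{\mathbb R}q(t)^{m/2}dt\le\sqrt{\frac m{\pi\delta}}+me^{-\delta m/4}\|K\|_2^2,
$$
which completes the proof of (1).

For (2), take $p=\max(\beta,2)$ and $Y_i=(U_i-1)/\sqrt m$ in Lemma 5.1. As $|s|^\beta\le1+|s|^p$,
$$
\mathbb E\big|\sqrt m(\bar U_m-1)\big|^\beta\le\exp\Big(\frac{p^2}2\,\mathbb E\big[(1+|U_1-1|)^p\big]\Big)<\infty.\qquad\square
$$

### 5.3. Bound on the noise.

Set
$$
c=c_1+c_1^2,\qquad\kappa_0=\frac{72\,c^2\max(1,1/x_{\min})}{C(\alpha,v)}.
$$
For $\kappa\ge\kappa_0$ and $x_0\ge x_{\min}$, we then have
$$
\tau\ge72\,c^2\max(\|f\|_\infty,1/x_0). \tag{3}
$$

**Lemma 5.3.** *Let $f$ be bounded, let $n\ge3$ and $m\in\mathcal M_n$, and assume (3). Suppose that $\|H\|_1\le c$ and $\|H\|_\infty\le c\sqrt m$. Put*
$$
\xi=\sum_{i=1}^nZ_i,\qquad Z_i=\frac{H(X_i/x_0)-\mathbb EH(X_i/x_0)}{nx_0}.
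$$
*Then $\mathbb E\xi^2\le V(m)$ and $\mathbb E\big(2\xi^2-V(m)\big)_+\le2V(m)/n^2$.*

**Proof.** Write $V=V(m)$. From $\int H^2\le c^2\sqrt m$, the constraint $\sqrt m\le n/\log n$ and (3),
$$
\mathbb E\xi^2\le\frac{c^2\|f\|_\infty\sqrt m}{nx_0}\le\frac V{72\log n},\qquad
Z_i^2\le\frac{4c^2}{x_0\log n}\cdot\frac{\sqrt m}{nx_0}\le\frac V{18\log^2n}.
$$
The first claim follows. Let $\lambda=\sqrt{18/V}\,\log n$. Then $|\lambda Z_i|\le1$ and $\lambda^2\mathbb E\xi^2\le\frac14\log n$, so Lemma 5.1 gives $\mathbb E\cosh(\lambda\xi)\le n^{e/8}\le n$.

With $z=\lambda|\xi|$ and $t=3\log n$, we have $2\xi^2=Vz^2/t^2$. If $z>t$, then $z^2/t^2\le e^{z-t}$, because $z^2e^{-z}$ decreases on $[2,\infty)$ and $t>2$. Thus, in all cases,
$$
(2\xi^2-V)_+\le Ve^{z-t}\le2Vn^{-3}\cosh(\lambda\xi).
$$
Taking expectations proves the second claim. □

### 5.4. Proof of Proposition 3.1.

Fix $m\in\mathcal M_n$. Since $\odot$ is commutative, $\tilde f(x_0)-\hat f_m(x_0)=\Delta_{m,\hat m}-\Delta_{\hat m,m}$. The definitions of $A$ and $\hat m$ give
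$$
\big(\tilde f(x_0)-\hat f_m(x_0)\big)^2\le2\big(A(m)+V(\hat m)\big)+2\big(A(\hat m)+V(m)\big)\le4\big(A(m)+V(m)\big). \tag{4}
$$

For $m'\in\mathcal M_n$, we have $\Delta_{m,m'}=(nx_0)^{-1}\sum_iH(X_i/x_0)$ with $H=K_{m'}-K_{m'}\odot K_m$. By the definition of $\odot$ and (1),
$$
\|H\|_1\le\|K_{m'}\|_1\big(1+\|K_m\|_1\big)\le c,\qquad
\|H\|_\infty\le\|K_{m'}\|_\infty\Big(1+\int|K_m(w)|\frac{dw}w\Big)\le c\sqrt{m'}. \tag{5}
$$
So Lemma 5.3, with index $m'$, applies to $\xi_{m'}=\Delta_{m,m'}-\mathbb E\Delta_{m,m'}$. By Fubini's theorem,
$$
\mathbb E\Delta_{m,m'}=\int K_{m'}(w)\Big(f(x_0w)-\int K_m(u)f(x_0wu)\,du\Big)dw=-\int K_{m'}(w)\,b_m(x_0w)\,dw. \tag{6}
$$
Hence $\Delta_{m,m'}^2\le2B(m)^2+2\xi_{m'}^2$, and
$$
\mathbb EA(m)\le2B(m)^2+\sum_{m'\in\mathcal M_n}\mathbb E\big(2\xi_{m'}^2-V(m')\big)_+
\le2B(m)^2+\frac2{n^2}\sum_{k=1}^{n-1}V(k^2)\le2B(m)^2+V(m),
$$
where the last step uses $V(k^2)\le kV(m)$.

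Lemma 5.3 with $H=K_m$ also gives $\mathbb E[(\hat f_m(x_0)-f(x_0))^2]\le B(m)^2+V(m)$. Combining these bounds with (4), we obtain
$$
\mathbb E\big[(\tilde f(x_0)-f(x_0))^2\big]\le8\big(\mathbb EA(m)+V(m)\big)+2\big(B(m)^2+V(m)\big)\le18\big(B(m)^2+V(m)\big).\qquad\square
$$

### 5.5. Proof of Proposition 3.2.

Let $P_y(h)=\sum_{i=0}^rf^{(i)}(y)h^i/i!$. Taylor's formula gives
$$
|f(y+h)-P_y(h)|\le S|h|^\beta\qquad(y>0,\ y+h>0). \tag{7}
$$
Since $f$ is a density, $\int_0^1|P_y(h)|\,dh\le1+S$. All norms on the polynomials of degree at most $r$ are equivalent, so $f(y)=P_y(0)\le C_\beta(1+S)$.

For $m\ge m_0$, the order condition gives $\int K_m(u)P_y(y(u-1))\,du=f(y)$. By (7) and (2), it follows that $|b_m(y)|\le dS(y/\sqrt m)^\beta$ for all $y>0$. Moreover $w^\beta\le2^\beta(1+|w-1|^\beta)$, so $\int|K_{m'}(w)|w^\beta dw\le2^\beta(c_1+d)$. The bound on $B(m)$ thus holds with $D=2^\beta d(c_1+d)$. □

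### 5.6. Proof of Theorem 3.1.

Let $h_n=(\log n/n)^{1/(2\beta+1)}$ and $k=\lceil x_0/h_n\rceil$. For $n\ge n_0(K,\beta,x_0)$, we have $k^2\in\mathcal M_n$, $k^2\ge m_0$ and $k\le2x_0/h_n$. Proposition 3.2 and the definition of $V$ give
$$
B(k^2)^2\le D^2S^2h_n^{2\beta},\qquad V(k^2)\le\frac{2\tau\log n}{nh_n}=2\tau h_n^{2\beta}.
$$
By Proposition 3.1, the risk is at most $18(D^2S^2+2\tau)\,h_n^{2\beta}$. Finally, $\tau\le\kappa\,C(\alpha,v)\max(C_\beta(1+S),1)$ for every $f\in\Sigma(\beta,S)$. □
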